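# Bottleneck Routing with Interference: A Three-Quarters Threshold for High-Rate Networks in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** Joint routing and spectrum access is a principal application of reinforcement learning with a bottleneck objective. Interference couples the rates of different hops, so the optimality theorem for the bottleneck Bellman update does not cover it. We study how closely any efficient method can approach the optimum. The model has $n$ nodes in the plane, a path-loss exponent above two, equal powers, one of $B$ bands per hop, and $K\le B$ flows. For each integer $1\le h\le\log n$, we give a deterministic algorithm whose running time is $n^{O(h)}$ times a polynomial in the input length. It attains three quarters of the optimal average rate, less $O(h^{-1}\log n+\log(KL\log n))$ bits, where $L$ measures the largest signal-to-noise ratio on a logarithmic scale. We also prove that attaining any fixed fraction above three quarters is NP-hard, even with one flow and a large fixed number of bands. Unless P = NP, the polynomial-time approximation threshold is therefore exactly $3/4$ when $K$ is fixed, signal-to-noise ratios are polynomially bounded, and the optimal rate is at least a small constant times $\log n$. By comparison, the two routes that we extract from the bottleneck update on interference-free rates guarantee one half of the optimum, less $O(\log 2K)$ bits, and no larger fraction.

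## I. Introduction

A data flow relayed over several wireless links runs at the rate of its slowest link. Choosing the relays is thus a sequential decision problem whose objective is a minimum of rewards. Cui and Yu [1] treat such objectives by putting a minimum in place of the sum in the Bellman update, and they prove optimality in deterministic Markov decision processes. Their main application, continuing [2], is joint routing and spectrum access in an ad hoc network.

That application lies outside their theorem. They note that their agents see only part of the network, but a second obstacle remains under full observation. A transmitter disturbs the other hops on its band, so the reward of a hop depends on decisions made both before and after it. It has remained open how close any efficient policy, learned or designed, can come to the global optimum.

Without interference, the problem is the classical widest-path problem [3]. Later work on non-cumulative objectives uses state augmentation [4] or recursive statistics [5], and retains rewards that are determined one transition at a time. Work on the signal-to-interference-plus-noise ratio (SINR) model gives hardness results and approximation algorithms for selecting and scheduling prescribed links [6]–[8]. The closest results include routing, and approximate latency [8], [9] or throughput [10] within polylogarithmic factors. They fix an SINR target and let the number of time slots vary. In [1], the number of bands is fixed and the SINR is optimized. The difference matters: we exhibit networks where a factor $11/8$ in the number of bands is worth at least a quarter of the rate asymptotically. We know of no earlier approximation guarantee for this routing objective.

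In this paper, we prove three results for networks in the plane with power-law path loss of exponent above two, equal powers, no time sharing, and at least as many bands as flows.

- An algorithm gives every flow three quarters of the rate it could obtain alone, up to an additive loss. For a fixed number of flows and polynomially bounded signal-to-noise ratios, the loss is any chosen positive multiple of $\log n$ in polynomial time, for large $n$. In quasi-polynomial time it is $O(\log\log n)$.
- Every fixed fraction above three quarters is NP-hard to attain. The two bounds match when, in addition, the optimal rate is at least a small constant times $\log n$.
- Two routes computed by the bottleneck update on interference-free rates guarantee one half, with an additive loss independent of $n$. This fraction is tight for those routes.

The algorithm first finds a route that needs moderately too many bands. It then crosses the most crowded regions with longer hops, giving up signal strength to save bands. The hardness construction forces the same exchange, which is why the constants agree.

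Several tools are borrowed. Grouping links by length and reusing bands on a grid follows [6]. The first stage solves a robust path problem, for which Li, Xu and Zhang [11] obtained a polylogarithmic approximation in quasi-polynomial time. We need an adjustable running time, so we prove our own version. It uses the exponential potential of online routing [12], greedy labels for vector costs as in [13], and nested recursion in the manner of [14].

Section II states the model, and Section III presents the algorithm and its guarantee. Section IV gives the matching hardness result and the analysis of the bottleneck update. Section V concludes. The proofs are in the appendices.

## II. Routing and Spectrum Access Formulation

### A. Problem Setup

We use the model of [1, Sec. IV-C] with power-law channel gains. There are $n\ge2$ nodes at distinct rational points of the plane, $B$ bands, and $K\le B$ flows. A *route* is a sequence of distinct nodes from a flow's source to its destination. Every hop is assigned one band. A node may relay several flows on different bands.

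Fix a rational path-loss exponent $\alpha>2$. All transmissions have equal power. The unit of length is the distance at which the received power equals the noise power. If $X_b$ is the set of nodes transmitting on band $b$, a hop $x\to y$ on that band has

$$
\mathrm{SINR}=\frac{|x-y|^{-\alpha}}{1+\sum_{z\in X_b\setminus\{x,y\}}|z-y|^{-\alpha}}. \tag{1}
$$

The rate $u_k$ of flow $k$ is the minimum of $\log(1+\mathrm{SINR})$ over its hops. The objective is $u=\frac1K\sum_k u_k$, and its maximum is $u^*$. Let $R_k^*$ be the best rate of flow $k$ when it is alone and may use all $B$ bands. Removing other flows cannot increase interference, so

$$
u^*\le\frac1K\sum_kR_k^*. \tag{2}
$$

Equation (1) lets a node send and receive on the same band. None of our constructed solutions does so, and the results also hold if this is forbidden.

Logarithms are to base two. Let $d$ be the smallest distance between nodes, and put

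$$
L=2+\lceil\log\max(1,1/d)\rceil .
$$

The letters $c$ and $C$ denote positive constants that depend only on $\alpha$.

### B. The Bottleneck Bellman Update

With interference ignored and no discounting, the update of [1] reads

$$
V_j(x)=\max_{y\ne x}\ \min\Big(\log(1+|x-y|^{-\alpha}),\ V_{j-1}(y)\Big). \tag{3}
$$

Here $V_j=\infty$ at the destination and $V_0=0$ elsewhere. After $j$ steps, (3) gives a route whose longest hop is as short as possible among routes with at most $j$ hops.

Our algorithms reserve $H=\lfloor B/K\rfloor$ bands for each flow, so different flows never interfere. We extract two routes from (3):

- The *short route* is optimal for (3) among routes with at most $H$ hops. Each of its hops gets its own band.
- The *widest route* is optimal for (3) without a hop limit, and has the fewest hops among such routes.

## III. Routing with Nested Bellman Updates

### A. Sparse Routes

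Powers of two may have negative exponents. A *dyadic square* is a set $[ia,(i+1)a)\times[ja,(j+1)a)$, where $a$ is a power of two and $i,j$ are integers. The *size* of a hop is the least power of two that is at least its length. In a *labeled route*, each hop carries a power of two $w$ such that its length is at most $2w$. Labeling by size is one such choice.

Let $r$ be a power of two. A labeled route is *$(r,m)$-sparse* if:

1. every label is at most $1/r$;
2. for each $w$, every dyadic square of side $rw$ contains the transmitters of at most $m$ hops labeled $w$.

Sparsity nearly characterizes feasibility. For a power of two $\rho\ge2$, a route with SINR at least $\rho^\alpha$ is $(\rho,M)$-sparse, where $M=72B$. Conversely, an $(r,m)$-sparse route with $r\ge4$ supports SINR at least $cr^\alpha$ using $4m$ bands per label. These are Lemmas 1 and 2.

### B. The Nested Update

Fix a flow, an integer $1\le h\le\log n$, and a power of two $\rho$. Allow only hops of size at most $1/\rho$.

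A *resource* is a pair $(a,Q)$, where $a$ is an allowed hop size and $Q$ is a dyadic square of side $\rho a$ containing a node. There are at most $nL$ resources. A hop uses the resource determined by its size and its transmitter. The *load* $\mathbf z(P)$ of a walk $P$ is the vector counting its uses of each resource. Put

$$
J=\lceil n^{1/h}\rceil,\qquad \theta=\frac1{3hJM},\qquad \Phi(\mathbf z)=\sum_e(1+\theta)^{z_e}.
$$

We define a procedure $\mathrm{Walk}_i(v,v',\mathbf z)$, which seeks a walk from $v$ to $v'$ when load $\mathbf z$ is already present.

For $i=0$, it returns the empty walk if $v=v'$. Otherwise it returns the hop $v\to v'$ if that hop is allowed, and fails if not.

For $i\ge1$, let $P_0(v)$ be the empty walk and leave $P_0$ undefined elsewhere. For $j=1,\dots,J$ and each node $y$, form the candidates

$$
P_{j-1}(x)\ \text{ followed by }\ \mathrm{Walk}_{i-1}\big(x,\,y,\,\mathbf z+\mathbf z(P_{j-1}(x))\big) \tag{4}
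$$

over all $x$ for which both parts exist. Let $P_j(y)$ be a candidate $P$ minimizing $\Phi(\mathbf z+\mathbf z(P))$. The procedure returns $P_J(v')$, and fails if this is undefined.

We call $\mathrm{Walk}_h$ from the source to the destination with zero load, and erase loops. If some route labeled by size is $(\rho,M)$-sparse, Lemma 3 shows that the result is $(\rho,FM)$-sparse, where

$$
F=3hJ\log(2nL). \tag{5}
$$

### C. Thinning Crowded Regions

This route may need more bands than are available. Put

$$
m=\Big\lfloor\frac B{8KL}\Big\rfloor,\qquad G=2^{17}FK^2L^2, \tag{6}
$$

and let $r$ be the largest power of two with $r^4\le\rho^3/G$. Starting from labels equal to sizes, we *thin* the route in three steps.

1. For each size $a$, call a dyadic square of side $ra$ *crowded* if more than $m$ hops of size $a$ start in it.
2. Divide each such square into dyadic *tiles* of side $w=\rho a/r$.
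3. Process the tiles in any order. If the current route has at least two nodes in the tile, replace everything between the first and the last by one hop labeled $w$.

The exponent $3/4$ can be read from this step. Take $\rho$ of order $B$ and $a=1/\rho$. Noise limits the new hops to length about $1/r$. A crowded square has side $r/\rho$, so it may need $(r^2/\rho)^2$ such hops, all on different bands. Keeping this number below $B$ gives $r\approx\rho^{3/4}$.

### D. Rate Guarantee

The complete algorithm tries every power of two $\rho$ with $16G\le\rho\le\min(1/d,5B)$. For each, it runs the nested update, thins the route, and assigns bands by Lemma 2. It discards attempts that fail or exceed $H$ bands. It returns the best of the remaining routes and the short route, with rates evaluated to within one bit.

**Theorem 1.** *In the model of Section II-A, for every integer $1\le h\le\log n$, this deterministic algorithm runs in time $n^{O(h)}$ times a polynomial in the input length. Simultaneously for all flows $k$, it attains*

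$$
u_k\ \ge\ \frac34R_k^*-C\Big(\frac{\log n}h+\log(KL\log n)\Big). \tag{7}
$$

*By (2), the same inequality holds with $u$ and $u^*$ in place of $u_k$ and $R_k^*$.*

Appendix A contains the proof.

## IV. Limits of Efficient Routing

### A. Hardness above Three Quarters

**Theorem 2.** *Fix $K\ge1$, and let $B=8q^4$ for a sufficiently large even integer $q$. In the model of Section II-A, it is NP-hard to distinguish*

$$
u^*\ge\alpha\log B-C\qquad\text{from}\qquad u^*\le\tfrac34\alpha\log B+C. \tag{8}
$$

*Hence, for every $\varepsilon>0$, there is a fixed $B$ for which finding a solution with $u\ge(\frac34+\varepsilon)u^*$ is NP-hard.*

Appendix B contains the proof. The theorem applies to every policy computable in polynomial time, including one that sees the whole network. For polynomial-size circuits obtained by unlimited training, it applies under the assumption NP ⊄ P/poly.

**Corollary 1.** *Fix $K\ge1$ and $0<\delta\le\frac12$. Consider the instances of Section II-A with $d\ge n^{-1/\delta}$ and $u^*\ge\delta\log n$. For every $\varepsilon>0$, a polynomial-time algorithm attains $u\ge(\frac34-\varepsilon)u^*$ on all such instances with $n$ sufficiently large. Unless P = NP, none attains $u\ge(\frac34+\varepsilon)u^*$ on all such instances with $n$ sufficiently large.*

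Appendix C contains the proof.

### B. Performance of the Bottleneck Update

**Theorem 3.** *In the model of Section II-A, bands can be assigned in polynomial time so that the better of the short route and the widest route gives every flow*

$$
u_k\ge\tfrac12R_k^*-C\log(2K).
$$

*There are single-flow instances with $R_1^*$ arbitrarily large on which neither route attains more than $\frac12R_1^*+C$ under any band assignment.*

Appendix D contains the proof. This theorem concerns the exact update (3). It makes no claim about the trained networks of [1], which also observe local interference.

## V. Conclusion

For a fixed number of flows in the plane, with polynomially bounded signal-to-noise ratios and optimal rate at least a small constant times $\log n$, the best fraction attainable in polynomial time is three quarters unless P = NP. The bottleneck update on interference-free rates supplies one half. The improvement comes from controlling how many hops of each length start in each region.

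These results are asymptotic, and the constants are too large to inform the eight-band experiments of [1]. For a large fixed $B$ and unbounded $n$, the additive term in (7) dominates. In that regime we prove only that the best fraction lies between one half and three quarters, up to additive terms independent of $n$.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *Suppose that a flow has a route and an assignment of $B$ bands with SINR at least $\rho^\alpha$ on every hop, where $\rho\ge2$.*

*(a) Every hop has length at most $1/\rho$.*

*(b) If $\rho$ is a power of two, the route labeled by size is $(\rho,72B)$-sparse.*

*(c) If $\rho\ge5B$, the short route has SINR at least $(\rho/(9K))^\alpha$ on every hop.*

*Proof.* Part (a) follows from the noise term in (1).

Write the route as $x_0,x_1,\dots$, and put $\ell_i=|x_{i+1}-x_i|$. Divide the hops into $2B$ classes according to their band and the parity of their index. If $i<j$ belong to the same class, then $x_j$ interferes with hop $i$. Thus $|x_j-x_{i+1}|\ge\rho\ell_i$, and

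$$
|x_j-x_i|\ge(\rho-1)\ell_i. \tag{9}
$$

For (b), sizes are at most $1/\rho$ by (a). By (9), two hops of size $a$ in one class have transmitters more than $(\rho-1)a/2\ge\rho a/4$ apart. A square of side $\rho a$ splits into 36 squares of diameter less than $\rho a/4$. It therefore contains at most 36 such transmitters from each class.

For (c), let $T=\sum_i\ell_i$. Apply (9) to successive hops of one class. The portions of the route between their transmitters do not overlap, and the last hop of the class has length at most $1/\rho$. The class therefore has total length at most $1/\rho+T/(\rho-1)$. Summing over classes and using $\rho-1\ge4B$ gives $T\le2B/\rho+T/2$. Hence $T\le4B/\rho$.

Keep the source and, for $i=1,\dots,H$, the first node at which the distance traveled reaches $iT/H$. Since $H\ge B/(2K)$, this gives at most $H$ hops, each of length at most $T/H+1/\rho\le9K/\rho$. The short route obeys the same length bound and suffers no interference. ∎

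**Lemma 2.** *Let $r\ge4$. An $(r,m)$-sparse route with at most $\lambda$ distinct labels can be assigned $4m\lambda$ bands so that every hop has SINR at least $cr^\alpha$, provided no other flow uses them. Consecutive hops receive different bands.*

*Proof.* For each label $w$, number the hops labeled $w$ that start in each dyadic square of side $rw$. Assign a hop its band according to its label, its number, and the parities of the two indices of its square.

Fix a hop labeled $w$. The other transmitters on its band lie in distinct squares whose indices differ from those of its own square by even integers. For $j\ge1$, there are $8j$ such squares with maximum absolute index difference $2j$. Their distance from the receiver is at least $(2j-1)rw-2w\ge jrw/2$. In particular, the receiver itself does not transmit on this band. The interference is at most

$$
\sum_{j\ge1}8j\,(jrw/2)^{-\alpha}\le C(rw)^{-\alpha},
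$$

because $\alpha>2$. The noise is $1\le(rw)^{-\alpha}$, and the signal is at least $(2w)^{-\alpha}$. ∎

**Lemma 3.** *If some route labeled by size is $(\rho,M)$-sparse, the nested update returns a route that is $(\rho,FM)$-sparse when labeled by size.*

*Proof.* Let $\boldsymbol\pi(\mathbf z)$ have coordinates $(1+\theta)^{z_e}$, and put $c_i=\theta\exp(i/h)$. Then $c_i\le3\theta$ for $i\le h$.

We prove the following by induction on $i$. Suppose that a walk from $v$ to $v'$ has at most $J^i$ allowed hops, and that its load $\mathbf o$ satisfies $\|\mathbf o\|_\infty\le M$. Then, for every $\mathbf z$, the call $\mathrm{Walk}_i(v,v',\mathbf z)$ returns a walk $P$ with

$$
\Phi(\mathbf z+\mathbf z(P))-\Phi(\mathbf z)\le c_i\langle\boldsymbol\pi(\mathbf z),\mathbf o\rangle. \tag{10}
$$

For $i=0$, one use of resource $e$ increases $\Phi$ by exactly $\theta\pi_e(\mathbf z)$.

For $i\ge1$, split the comparison walk at nodes $v=v_0,v_1,\dots,v_J=v'$ into $J$ pieces, possibly empty, of at most $J^{i-1}$ hops each. Let their loads be $\mathbf o_1,\dots,\mathbf o_J$. By the induction hypothesis, the candidate $x=v_{j-1}$ in (4) is available for $P_j(v_j)$ at every step. Put

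$$
\mathbf z_j=\mathbf z+\mathbf z(P_j(v_j)),\qquad \Delta_j=\Phi(\mathbf z_j)-\Phi(\mathbf z).
$$

Comparison with that candidate gives

$$
\Delta_j\le\Delta_{j-1}+c_{i-1}\langle\boldsymbol\pi(\mathbf z_{j-1}),\mathbf o_j\rangle .
$$

The vector $\boldsymbol\pi(\mathbf z_{j-1})-\boldsymbol\pi(\mathbf z)$ is nonnegative, and its coordinates sum to $\Delta_{j-1}$. Since $\|\mathbf o_j\|_\infty\le M$,

$$
\Delta_j\le(1+c_{i-1}M)\Delta_{j-1}+c_{i-1}\langle\boldsymbol\pi(\mathbf z),\mathbf o_j\rangle .
$$

Now $\Delta_0=0$ and $(1+c_{i-1}M)^J\le\exp(3\theta MJ)=\exp(1/h)$. Iterating over $j$ proves (10).

Apply (10) with $i=h$ and $\mathbf z=0$. This is permitted because a route has fewer than $n\le J^h$ hops. We obtain $\Phi(\mathbf z(P))\le nL(1+3\theta M)\le2nL$. As $\log(1+\theta)\ge\theta$, every coordinate of the load is at most $\log(2nL)/\theta=FM$. Erasing loops cannot increase it. ∎

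**Lemma 4.** *Let $r,\rho$ be powers of two with $r\le\rho\le r^2$, and let $m\ge1$. Suppose that a route labeled by size is $(\rho,A)$-sparse and that*

$$
Ar^4\le m^2\rho^2. \tag{11}
$$

*Then thinning produces an $(r,2m)$-sparse route.*

*Proof.* Each replacement leaves a subsequence of the nodes, so the result is a route. A new hop has length at most $\sqrt2\,w$. Its label satisfies $w=\rho a/r\le1/r$. Original labels are at most $1/\rho\le1/r$.

Fix a size $a$ and a dyadic square $Q$ of side $\rho a=rw$. It contains at most $A/m$ crowded squares for this size. Each has $(ra/w)^2=r^4/\rho^2$ tiles. By (11), $Q$ contains at most $m$ tiles of side $w$. Each tile creates at most one hop, whose transmitter lies in that tile. Hence at most $m$ new hops labeled $w$ start in $Q$.

Now count the surviving original hops of size $a$ in a dyadic square of side $ra$. If the square is not crowded, there are at most $m$. If it is crowded, it has at most $m$ tiles by the preceding count. Once a tile has been processed, at most one original hop starts in it, namely the hop leaving its last node. Later replacements add no original hops. So again at most $m$ survive.

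Adding the bounds for original and new hops proves the lemma. ∎

*Proof of Theorem 1.* Fix a flow and write $R_k^*=\log(1+\rho_*^\alpha)$. By (5) and (6),

$$
\log G=O\big(h^{-1}\log n+\log(KL\log n)\big).
$$

If $\rho_*<32G$, the right side of (7) is nonpositive for a suitable $C$. If $\rho_*\ge5B$, Lemma 1(c) shows that the short route satisfies (7).

Otherwise, let $\rho$ be the largest power of two not exceeding $\rho_*$. Then $16G\le\rho<5B$, and $\rho\le1/d$ by Lemma 1(a). The algorithm therefore tries this value. By Lemmas 1(b) and 3, it obtains a $(\rho,FM)$-sparse route.

Since $B>16G/5\ge8KL$, we have $m\ge1$ and $m\ge B/(16KL)$. Thus

$$
\frac{m^2}{FM}\ge\frac B{18432\,FK^2L^2}\ge\frac\rho G .
$$

Together with $r^4\le\rho^3/G$, this gives (11) for $A=FM$. The maximality of $r$ gives $r^4>\rho^3/(16G)\ge\rho^2$, so $4\le r\le\rho\le r^2$.

By Lemma 4, the thinned route is $(r,2m)$-sparse. Its labels are powers of two in $[d,1]$, so there are at most $L$ of them. Lemma 2 uses at most $8mL\le H$ bands and gives rate at least

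$$
\alpha\log r-C\ \ge\ \tfrac34\alpha\log\rho_*-\tfrac\alpha4\log G-C',
$$

where $C'$ also depends only on $\alpha$. Since $R_k^*\le\alpha\log\rho_*+1$, inequality (7) follows.

Each call of $\mathrm{Walk}_i$ makes at most $Jn^2$ recursive calls, and $(Jn^2)^h=n^{O(h)}$. All walks and accumulated loads involve at most $J^h\le2^hn\le n^2$ hops. The values of $\Phi$ are therefore rationals of polynomial length. At most $L$ values of $\rho$ are tried per flow. Only tiles containing nodes need processing, and (3) needs at most $n$ steps. This proves the time bound. ∎

## Appendix B: Proof of Theorem 2

We reduce from planar monotone rectilinear 3-SAT, which is NP-complete [15]. Every clause has at most three literals, all positive or all negative. The formula comes with a drawing, which we may take to have integer coordinates of polynomial magnitude and the following form:

- Variables are disjoint segments of the horizontal axis.
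- Positive clauses are points above the axis, and negative clauses are points below it.
- Each clause is joined to interior points of its variables by *legs*. These are paths of axis-parallel segments on the clause's side of the axis. Legs meet one another only at their clause point.

Repeat literals where necessary, so that each clause has exactly three literal occurrences. Repeated occurrences share a leg. We first treat $K=1$.

### A. A Graph on the Grid

Scale the drawing by $100q^3$, and cut each leg off at distance $10q^2$ from its clause point. Each variable, together with its legs, now forms a tree, and these trees are disjoint.

Replace each tree by the boundary of its neighborhood of radius one in the maximum norm. This boundary is a simple cycle of the integer grid. The axis divides it into an upper arc and a lower arc. Join consecutive cycles along the axis. The source and destination are the two extreme points of the resulting graph on the axis.

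A simple path between them chooses one arc of every cycle. Read the upper arc as *false* and the lower arc as *true*. The path then runs along a leg exactly when the corresponding literal is false.

For each literal occurrence, insert a *comb* on one side of its leg. To do so, take a stretch of $2q^2$ edges and replace every second edge by an outward rectangular detour of height $2q^2$. Use edge-disjoint stretches at distances between $10q^2$ and $16q^2$ along the leg from the clause point, continuing the alternation if they adjoin.

Within distance $100q^3$ of a clause point, the scaled drawing consists only of straight legs in different axis directions. The detours therefore meet neither one another nor any other part of the graph. They lie within distance $20q^2$ of the clause point. Each comb has more than $4q^4$ edges, of which we *mark* exactly $3q^4$.

Call the resulting graph $\Gamma$. The path of a satisfying assignment uses at most $6q^4$ marked edges at each clause. If the formula is unsatisfiable, every simple source–destination path uses all $9q^4$ marked edges of some clause.

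### B. The Wireless Network

Put

$$
D=q^4,\qquad g=q^3,\qquad\Lambda=q^7.
$$

Scale $\Gamma$ by $D$, and place a node at every integer point on its edges. On each marked edge, delete the nodes in the open interval of length $g$ centered at the midpoint. This leaves a *gap* of length $g$.

Take $\Lambda$ as the distance at which received power equals noise. Dividing all coordinates by $\Lambda$ gives the normalization (1), with $d=q^{-7}$. We keep the integer coordinates below, so the noise term is $\Lambda^{-\alpha}$.

For a formula of size $N\ge2$, the construction takes time polynomial in $N$ and $q$, and

$$
q^8\le n\le N^{O(1)}q^8. \tag{12}
$$

### C. Satisfiable Formulas

Follow the path of a satisfying assignment, visiting every node on it. Each hop has length one or crosses a gap. Divide the $8q^4$ bands into two pools.

The first pool has $2q^4=2D$ bands and serves the unit hops. Assign such a hop its band according to its transmitter's coordinates modulo $D$. Every node has a coordinate divisible by $D$, so fewer than $2D$ residue pairs occur. The transmitters on one band lie in a translate of $D\mathbb Z^2$. Their interference is at most $\sum_{j\ge1}8j(jD/2)^{-\alpha}\le CD^{-\alpha}$. As $\Lambda\ge D$, the SINR is at least $cD^\alpha=cq^{4\alpha}$.

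The second pool has $6q^4$ bands. Give the gap hops of each clause distinct bands from this pool. Clause points lie in $100\Lambda\mathbb Z^2$, and each gap lies within $20q^6\le10\Lambda$ of its clause point. The interference is therefore at most $\sum_{j\ge1}8j(j\Lambda)^{-\alpha}\le C\Lambda^{-\alpha}$. The SINR is at least $c(\Lambda/g)^\alpha=cq^{4\alpha}$.

Hence $u^*\ge\alpha\log B-C$. With $9q^4$ bands in the second pool, this argument works for every assignment. That gives the factor $11/8$ mentioned in Section I.

### D. Unsatisfiable Formulas

Suppose that some route has SINR greater than $(40q^3)^\alpha$ on every hop. Noise alone forces each hop to be shorter than $\Lambda/(40q^3)=D/40$.

Assign each wireless node to a nearest endpoint of an edge of $\Gamma$ containing it. Consider a hop whose two nodes lie on no common edge. Disjoint grid edges are at least $D$ apart, so their edges share a vertex. Those edges meet at an angle of $90^\circ$ or $180^\circ$. Both nodes are thus within $D/40$ of the shared vertex, and both are assigned to it.

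It follows that the assigned vertex changes only when a hop moves along one edge of $\Gamma$ from one half to the other. The route therefore traces a walk in $\Gamma$, which contains a simple source–destination path. That path uses all $9q^4$ marked edges of some clause. For each of them, the route has a separate hop that lies on the edge and crosses its gap. Each such hop has length at least $g$.

Since $9q^4>B$, two of these hops share a band. The transmitter of the earlier hop is not an endpoint of the later one, so it interferes with the later one. Its distance from the later receiver is at most $40q^2D$. That hop has

$$
\mathrm{SINR}\le\Big(\frac{40q^2D}{g}\Big)^\alpha=(40q^3)^\alpha,
$$

a contradiction. Hence $u^*\le\log(1+(40q^3)^\alpha)\le\frac34\alpha\log B+C$.

### E. Completion of the Reduction

For general $K$, take $K$ translates of the network by vectors in $100\Lambda\mathbb Z^2$, at mutual distance at least $\Lambda$, with one flow in each. The interference sums in part C already cover the whole lattice. The hops in part D are too short to pass between copies. Both bounds therefore hold for every flow, which proves (8).

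Given $\varepsilon>0$, choose $q$ so large that $(\frac34+\varepsilon)(\alpha\log B-C)$ exceeds $\frac34\alpha\log B+C$ by more than two. Evaluating a solution with $u\ge(\frac34+\varepsilon)u^*$ to within one bit then decides satisfiability. ∎

## Appendix C: Proof of Corollary 1

On the stated instances, $L=O(\log n)$. Apply Theorem 1 with $h=\lceil2C/(\varepsilon\delta)\rceil$. For large $n$, the additive loss is at most $\varepsilon\delta\log n\le\varepsilon u^*$.

For the converse, use Appendix B with an even $q\ge N$, polynomial in $N$ and large enough that $n\le q^9$. This is possible by (12), since $K$ is fixed. Then $d=q^{-7}\ge1/n$. For large $N$, a satisfiable formula gives

$$
u^*\ge4\alpha\log q-C\ge\tfrac12\log n,
$$

so its network belongs to the stated class.

Run the supposed algorithm for its polynomial time bound, and evaluate its output. For a satisfiable formula and large $N$, the rate exceeds $\frac34\alpha\log B+C$ by more than two. For an unsatisfiable formula, no solution exceeds that value. This decides satisfiability in polynomial time. ∎

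## Appendix D: Proof of Theorem 3

### A. The Guarantee

Write $R_k^*=\log(1+\rho_*^\alpha)$. The claim is trivial if $\rho_*$ is at most a constant multiple of $K$. It follows from Lemma 1(c) if $\rho_*\ge5B$. Assume that neither holds.

Let $\ell\le1/\rho_*$ be the length of the longest hop of the widest route, and let $w<2\ell$ be its size. Label every hop $w$. Nonconsecutive nodes of this route are more than $\ell$ apart, since otherwise a shortcut would reduce the number of hops. A square of side $w/4$ thus contains at most two of its nodes. A square of side $rw$ contains at most $32r^2$.

Let $r$ be the largest power of two with $rw\le1$ and $128r^2\le H$. Since $w<2/\rho_*$ and $H>\rho_*/(10K)$, we have $r\ge c\sqrt{\rho_*/K}\ge4$. The route is $(r,32r^2)$-sparse and has one label. By Lemma 2, it attains a rate of at least $\frac12R_k^*-C\log(2K)$ using at most $H$ bands.

### B. Tightness

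Let $K=1$, $B=q^2$ with $q\ge2$ an integer, and $\eta=1/B$. Start with the segment from the source $(0,0)$ to the destination $(2B,0)$. For $i=0,\dots,q-1$, replace its portion from $4i\eta$ to $(4i+2)\eta$ by a rectangular detour of height $2q\eta$. Place nodes at spacing $\eta$ along the resulting curve.

Nonconsecutive nodes are more than $\eta$ apart, so the widest route follows the whole curve. More than $B$ of its hops lie in the detours, whose union has diameter at most $5q\eta$. Two of them share a band, so the later one has SINR at most $(5q)^\alpha$. The rate is at most $\frac\alpha2\log B+C$. The short route covers distance $2B$ in at most $B$ hops, so its rate is at most one.

On the other hand, every point $(2i\eta,0)$ between the source and the destination is a node. Route through these points and assign the $B$ bands cyclically. Transmitters on one band are spaced two units apart on a line, so the interference is bounded by a constant. The signal is $(B/2)^\alpha$. Thus $R_1^*\ge\alpha\log B-C$, which proves tightness. ∎

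## References

[1] W. Cui and W. Yu, "Reinforcement learning with non-cumulative objective," arXiv:2307.04957, 2023.

[2] W. Cui and W. Yu, "Scalable deep reinforcement learning for routing and spectrum access in physical layer," *IEEE Trans. Commun.*, vol. 69, no. 12, 2021.

[3] M. Pollack, "The maximum capacity through a network," *Oper. Res.*, vol. 8, no. 5, 1960.

[4] M. Nägele, J. Olle, T. Fösel, R. Zen, and F. Marquardt, "Tackling decision processes with non-cumulative objectives using reinforcement learning," arXiv:2405.13609, 2024.

[5] Y. Tang, Y. Zhang, J. Ackermann, Y.-J. Zhang, S. Nishimori, and M. Sugiyama, "Recursive reward aggregation," arXiv:2507.08537, 2025.

[6] O. Goussevskaia, Y. A. Oswald, and R. Wattenhofer, "Complexity in geometric SINR," in *Proc. ACM MobiHoc*, 2007.

[7] O. Goussevskaia, M. M. Halldórsson, and R. Wattenhofer, "Algorithms for wireless capacity," arXiv:1203.0536, 2012.

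[8] T. Kesselheim, "A constant-factor approximation for wireless capacity maximization with power control in the SINR model," arXiv:1007.1611, 2010.

[9] D. Chafekar, V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, and A. Srinivasan, "Cross-layer latency minimization in wireless networks with SINR constraints," in *Proc. ACM MobiHoc*, 2007.

[10] G. Even, Y. Matsri, and M. Medina, "Multi-hop routing and scheduling in wireless networks in the SINR model," arXiv:1104.1330, 2011.

[11] S. Li, C. Xu, and R. Zhang, "Polylogarithmic approximations for robust s-t path," in *Proc. ICALP*, 2024.

[12] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, "On-line routing of virtual circuits with applications to load balancing and machine scheduling," *J. ACM*, vol. 44, no. 3, 1997.

[13] V. Bilò, I. Caragiannis, A. Fanelli, M. Flammini, and G. Monaco, "Simple greedy algorithms for fundamental multidimensional graph problems," in *Proc. ICALP*, 2017.

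[14] C. Chekuri and M. Pál, "A recursive greedy algorithm for walks in directed graphs," in *Proc. IEEE FOCS*, 2005.

[15] M. de Berg and A. Khosravi, "Optimal binary space partitions for segments in the plane," *Int. J. Comput. Geom. Appl.*, vol. 22, no. 3, 2012.
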